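\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Singularity of Random Graph Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D$ be the distance matrix of the Erd\H{o}s--R\'enyi graph $G(n,p)$, where $p$ is fixed and $q=1-p$. Dudarov et al.\ asked whether $D$ is singular with probability $(p^pq^q+o(1))^n$. For $p\le 0.24$ and for $p\ge 0.96$ we show that the answer is no and find the exact asymptotics. They are $\frac12n^4p^4q^{2n-6}$ in the first range and $\frac18n^4p^4q^2\beta^{n-4}$ in the second, where $\beta=p^4+4p^2q^2+q^4$. In both ranges we prove that, conditioned on $D$ being singular, the system $Dx=\one$ still has a solution with probability exponentially close to $1$. Whenever $\max(q^2,\beta)\le p^pq^q$, which includes $p=1/2$, we prove the conjectured upper bound but do not determine the rate. The main step holds for every fixed $p$: a minimal linear dependency among more than a constant number of columns of $D$ has probability at most $(p^pq^q+\eps)^n$.
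\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a connected graph on $[n]=\{1,\dots,n\}$ and let $D=(d(i,j))_{i,j}$ be its distance matrix. Graham and Pollak \cite{GP} proved that $D$ is invertible for trees with $n\ge2$; see \cite{AH} for a survey of later work. Steinerberger \cite{St} defined a curvature on graphs through the system $Dx=\one$, where $\one=(1,\dots,1)^T$. He noticed that this system is nearly always solvable in examples, even when $D$ is singular. Dudarov, Feinberg, Guo, Goh, Ottolini, Stepin, Tripathi and Zhang \cite{D} report $3877$ graphs with singular $D$ in a standard database, and the system has a solution for all but $7$ of them. Graphs without a solution are studied further in \cite{CT,RSS}.

The probabilistic explanation in \cite{D} is that, for $G\sim G(n,p)$ with $p$ fixed, $D$ is invertible with high probability. That result does not address the singular graphs, where the observation is surprising. To treat those, one has to know how likely $D$ is to be singular and what its kernel then looks like. The following was asked in \cite{D}.

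\begin{quote}
\textbf{Question.} Does $\PP(\det D=0)^{1/n}$ converge to $p^p(1-p)^{1-p}$?
\end{quote}

For matrices with independent entries, sharp singularity rates are due to Tikhomirov \cite{Ti} and Jain, Sah and Sawhney \cite{JSS}. For symmetric sign matrices, the line of work from \cite{CTV} to the exponential bound of \cite{CJMS} recently led to the sharp rates, in two preprints of OpenAI \cite{O1,O2}. For $D$, the general theorem of Liang, Yu and Yu \cite{LYY} gives a bound $e^{-cn}$ with an unspecified $c>0$, because $G$ has diameter $2$ outside an exponentially small event.

Two things separate $D$ from these models. In all the sharp results above, singularity comes from one or two rows or columns, but any three columns of a distance matrix are independent. Also, the event that the diameter exceeds $2$ is more likely than the rates we shall find. It cannot be discarded, and on it the entries of $D$ are dependent. In fact, for small $p$ the leading term comes from graphs of diameter larger than $2$.

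\section{Main Results}

Throughout, $p\in(0,1)$ is fixed, $G\sim G(n,p)$ has adjacency matrix $A$, and $n$ is large. Every event that mentions $D$ includes the requirement that $G$ is connected. Positive constants $c,C$ may depend on $p$ and on other fixed parameters. We write
\[
q=1-p,\qquad \vartheta=p^pq^q,\qquad \beta=p^4+4p^2q^2+q^4,\qquad \lambda=\max(q^2,\beta).
\]

\subsection{The singularity probability}
Two kinds of $4$-cycles produce kernel vectors.

\begin{definition}
A \emph{pendant square} is a $4$-cycle with a chosen pair of adjacent vertices, both of degree $2$ in $G$. A \emph{balanced square} is an induced $4$-cycle $u_1u_2u_3u_4$ such that every other vertex has equally many neighbors in $\{u_1,u_3\}$ and in $\{u_2,u_4\}$. The \emph{alternating vector} of a $4$-cycle $u_1u_2u_3u_4$ is $e_{u_1}-e_{u_2}+e_{u_3}-e_{u_4}$.
\end{definition}

\begin{theorem}\label{thm:main}
For all fixed $p\in(0,1)$ and $\eps>0$ there is $c>0$ such that
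\[
\PP(\det D=0)=\bigl(1+O(e^{-cn})\bigr)\binom n4p^4\bigl(12\,q^{2n-6}+3q^2\beta^{n-4}\bigr)+O\bigl((\vartheta+\eps)^n\bigr).
\]
\end{theorem}

The main term is the expected number of pendant and balanced squares. If $\lambda>\vartheta$, it dominates, and the answer to the Question is no. This is the case for $p\le0.24$, since $\log(q^2/\vartheta)$ is concave in $p$, vanishes at $0$ and is positive at $0.24$. It is also the case for $p\ge0.96$, by the same argument for $\log(p^4/\vartheta)$. Thus
\[
\PP(\det D=0)\sim
\begin{cases}
\frac12\,n^4p^4q^{2n-6} & \text{if } p\le 0.24,\\[2pt]
\frac18\,n^4p^4q^2\beta^{n-4} & \text{if } p\ge 0.96.
\end{cases}
\]
Numerically, $\lambda=\vartheta$ at $p\approx0.241$ and $p\approx0.945$.

If $\lambda\le\vartheta$, Theorem \ref{thm:main} proves the upper bound $(\vartheta+o(1))^n$ proposed in the Question. In particular, at most a $(1/2+o(1))^n$ fraction of the labeled graphs on $n$ vertices have no solution to $Dx=\one$; the size of this fraction is asked for in \cite{RSS}. We do not determine the rate when $\lambda\le\vartheta$. At $p=1/2$, Lemma \ref{lem:squares} below and Theorem \ref{thm:main} only place it between $3/8$ and $1/2$.

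\begin{quote}
\textbf{Problem.} Show that $\PP(\det D=0)^{1/n}\to\lambda$ for every $p\in(0,1)$.
\end{quote}

\subsection{Solvability in the singular case}
The next result proves Steinerberger's observation for random graphs conditioned to be singular.

\begin{theorem}\label{thm:cond}
Suppose that $\lambda>\vartheta$, as holds for $p\le0.24$ and for $p\ge0.96$. Conditioned on $\det D=0$, with probability $1-O(e^{-cn})$ the kernel of $D$ is spanned by the alternating vector of a single pendant or balanced square. In particular,
\[
\PP\bigl(Dx=\one\text{ has a solution}\bigm|\det D=0\bigr)=1-O(e^{-cn}).
\]
\end{theorem}

\subsection{Long dependencies}
Both theorems rest on a bound for kernel vectors of large support, in which $\vartheta$ appears as the probability of a typical neighborhood of one vertex.

\begin{definition}
A \emph{circuit} of a matrix over a field is a minimal set of indices of linearly dependent columns. The field is $\Q$ unless we say otherwise, and then the \emph{circuit vector} is the primitive integer kernel vector with that support, unique up to sign. Circuit vectors span the kernel.
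\end{definition}

\begin{theorem}\label{thm:long}
For all fixed $p\in(0,1)$ and $\eps>0$ there is $L$ such that, for large $n$,
\[
\PP(D\text{ has a circuit of size greater than }L)\le(\vartheta+\eps)^n.
\]
\end{theorem}

The input from the geometry of numbers is the following statement.

\begin{theorem}\label{thm:lattice}
Fix $p\in(0,1)$, $\delta,\eps>0$ and a positive integer $C_0$. Let $n-n^{2/3}\le m\le n$ and $\mathcal Q=\{0,\dots,C_0\}^m$. Let $F$ be a deterministic symmetric $m\times m$ matrix with entries in $\{0,\dots,C_0\}$, and let $B$ be $F$ minus the adjacency matrix of $G(m,p)$. With probability at least $1-e^{-cn^2}$, either $B$ is singular or both of the following hold.
\begin{enumerate}
\item[(a)] Every lattice $B\Z^m\subseteq\Lambda\subseteq\Z^m$ with $[\Z^m:\Lambda]\ge n^{\delta n}$ contains at most $e^{\eps n}$ points of $\mathcal Q$.
\item[(b)] If $|\det B|\le n^{n/4}$, then at most $e^{\eps n}$ points $u\in\mathcal Q$ satisfy $|B^{-1}u|\le n^2$.
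\end{enumerate}
\end{theorem}

The framework for Theorems \ref{thm:long} and \ref{thm:lattice} is that of \cite{O1,O2}. Those papers count singular completions of $B$ through the group $\Z^m/B\Z^m$, using the reverse Minkowski theorem and a cover of the rational subspaces of small height. Part (a) is the analogue of their theorem on simultaneous lattice intersections, and Lemma \ref{lem:cover} is a version of their cover. The use of a row with typical entropy goes back to \cite{JSS}.

Their estimates do not suffice here. They concern different ensembles, and the column estimate in \cite{O2} has an error term $(\max(p,q)^2+\eps)^n$, which exceeds our main term for $p$ near $0$ or $1$. We remove that error by choosing the deleted vertex according to the arithmetic of the kernel vector. We also allow an arbitrary bounded shift $F$, with a failure probability small enough to sum over all shifts caused by distances larger than $2$. Our proofs do not use any result of \cite{O1,O2}.

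\section{Proof of Theorems \ref{thm:main} and \ref{thm:cond}}

In this section we assume Theorem \ref{thm:long}. Call an event \emph{rare} if its probability is $O(e^{-cn}\lambda^n)$ for some $c>0$. Since $\beta\ge3/8>1/e$, events of probability $O(e^{-n})$ are rare. We start by confining the large distances to a few rows.

\begin{lemma}\label{lem:S}
For every $\eps>0$ there is $s$ such that, with probability at least $1-e^{-n}$, some set $S$ of at most $s$ vertices has the following property. Any two vertices outside $S$ have at least two common neighbors, and all degrees outside $S$ are within $\eps n$ of $pn$. If this holds and $G$ is connected, its diameter is at most $2s+2$.
\end{lemma}

\begin{proof}
Call a pair of vertices bad if it has at most one common neighbor, or if one of its two degrees differs from $pn$ by more than $\eps n$. Given $k$ disjoint pairs, their edges to the other $n-2k$ vertices are independent. By Hoeffding's inequality, all $k$ pairs are bad with probability at most $e^{-ckn}$ for large $n$, with $c$ independent of $k$. Take $k$ so that $ck>2$, and let $S$ be the union of a maximal family of disjoint bad pairs. A union bound gives $|S|\le s:=2k$ with the required probability. In a connected graph, every vertex is within distance $s$ of a vertex outside $S$.
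\end{proof}

Let $Z$ be the number of pendant squares plus the number of balanced squares.

\begin{lemma}\label{lem:squares}
We have $\EE Z=\binom n4p^4(12q^{2n-6}+3q^2\beta^{n-4})$ and $\EE Z(Z-1)=O(e^{-cn}\lambda^n)$. Outside a rare event, if $Z\ge1$ then $G$ is connected and the alternating vector of every pendant or balanced square lies in $\ker D$.
\end{lemma}

\begin{proof}
Four given vertices carry $12$ possible pendant squares, each with $4$ edges and $2n-6$ non-edges. They carry $3$ possible balanced squares, and every other vertex satisfies the balance condition independently with probability $\beta$. This gives $\EE Z$.

Now fix two of the objects counted by $Z$. Each vertex outside them must independently satisfy both conditions.
\begin{itemize}
\item Two pendant squares have different chosen pairs, so this has probability at most $q^3$.
\item For one square of each kind, it has probability at most $q^2\max(p,q)$.
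\item Two balanced squares have different vertex sets $U,U'$. A vertex whose only neighbor in $U\cup U'$ is a given element of $U'\setminus U$ satisfies the first condition but not the second. So the probability is at most $\beta-pq^7$.
\end{itemize}
All three bounds are less than $\lambda$, and there are $O(n^8)$ pairs to consider.

Given a pendant square $vabv'$ with chosen pair $v,v'$, the graph $G-\{v,v'\}$ is connected with probability $1-O(e^{-cn})$. In that case $d(v,w)=1+d(a,w)$ and $d(v',w)=1+d(b,w)$ for $w\ne v,v'$. So $D(e_v-e_a+e_b-e_{v'})$ vanishes at these $w$, and it clearly vanishes at $v$ and $v'$.

For balanced squares, fix $u_1,\dots,u_4$ and two vertices $y,y'$. A further vertex satisfies the balance condition without being adjacent to both $y$ and $y'$ with probability at most $\beta-p^6$. Hence the following event is rare:
\begin{equation}\label{eq:rare}
\parbox{0.84\textwidth}{for some $u_1,\dots,u_4$, all but $O(n^{2/3})$ vertices satisfy the balance condition, and some two vertices have no common neighbor.}
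\end{equation}
Outside \eqref{eq:rare}, a graph with a balanced square has $D_{ij}=2-A_{ij}$ for $i\ne j$, and the alternating vector is in $\ker D$.
\end{proof}

The next lemma shows that all other short dependencies are exponentially less likely.

\begin{lemma}\label{lem:short}
Fix $L$. Outside a rare event, every circuit vector of $D$ with at most $L$ nonzero entries is, up to sign, the alternating vector of a pendant or balanced square.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:S} we may assume that the diameter is bounded. By Cramer's rule, the circuit vectors in question then have bounded entries. There are $n^{O(1)}$ candidates, so we may fix one, say $x$, with support $U$. Note that $Dx=0$ forces $x$ to have at least two entries of each sign. Indeed, $x$ needs entries of both signs, and if $x_u$ were the only one of its sign then $(Dx)_u\ne0$.

Call a vertex \emph{light} if its degree is at most $\sqrt n$, and \emph{heavy} otherwise. Three light vertices occur with probability at most $q^{3n}e^{o(n)}$, so this is rare. Exposing the neighborhood of a vertex first, we see that some heavy vertex has more than $n^{2/3}$ vertices at distance greater than $2$ with probability at most $n2^nq^{n^{7/6}}$. Discard these two events.

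Fix the set $X$ of light vertices, $|X|\le2$, and all their neighborhoods. There are $e^{o(n)}$ choices, each of probability at most $q^{|X|n}e^{o(n)}$. For $v\in X$, let $N_v$ be the set of heavy vertices nearest to $v$, and let $r_v\in\{1,2\}$ be their distance from $v$. These are determined by our choices.

Consider the $n-o(n)$ vertices $w$ that are not in $U\cup X$ and have no neighbor in $X$. If $w$ has a neighbor in $N_v$, then $d(v,w)=r_v+1$. Otherwise $d(v,w)\ge r_v+2$, with equality for all but $n^{2/3}$ such $w$. Hence, with $O(n^{2/3})$ exceptions, $(Dx)_w=\Psi(\xi)$, where $\xi_a=A_{wa}$ and
\[
\Psi(\xi)=\sum_{a\in U\setminus X}x_a(2-\xi_a)+\sum_{v\in U\cap X}x_v\bigl(r_v+1+\one[\xi\text{ vanishes on }N_v]\bigr).
\]
The bits on which $\Psi$ depends are independent Bernoulli$(p)$ variables, independently over $w$. Put $\pi=\PP(\Psi=0)$. Our choices together with $Dx=0$ have probability at most $e^{o(n)}q^{|X|n}\pi^{n-o(n)}$. So all choices with $q^{|X|}\pi\le\lambda-c$ contribute only a rare event.

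On the event that $\xi$ is nonzero on every nonempty set $N_v\setminus U$, the value of $\Psi$ is a function $\Psi_0$ of the bits $(\xi_a)_{a\in U\setminus X}$. That event, together with any prescribed values of these bits, has probability at least $c_0=p^2\min(p,q)^L$.

\emph{Two light vertices.} If $\Psi_0$ is not identically zero, then $q^2\pi\le q^2(1-c_0)$. Suppose that $\Psi_0\equiv0$. Changing one bit $\xi_a$ of the all-ones pattern gives
\[
x_a+\sum_{v\in U\cap X:\ N_v=\{a\}}x_v=0\qquad(a\in U\setminus X).
\]
As $|U|\ge4$, this forces $U=\{a,b,v,v'\}$, $N_v=\{a\}$, $N_{v'}=\{b\}$ and $x=x_v(e_v-e_a)+x_{v'}(e_{v'}-e_b)$. Since $N_v\ne N_{v'}$, we have $r_v=r_{v'}=1$. If $v\not\sim v'$, then both are leaves and $Dx=x_v(\one-2e_v)+x_{v'}(\one-2e_{v'})\ne0$. So $v\sim v'$, and both have degree $2$. Now row $v$ of $Dx=0$ gives $x_{v'}=-x_v$, and row $a$ gives $d(a,b)=1$. This is a pendant square.

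\emph{One light vertex $v$.} Choose a heavy $b\in U$ with $x_bx_v\ge0$. Changing $\xi_b$ from $1$ to $0$ changes $\Psi$ by $x_b$ or $x_b+x_v$, and neither is zero. Hence $\pi\le\max(p,q)$. For $p\ge1/2$ this gives $q\pi\le1/4<\beta$.

Let $p<1/2$. Since $U$ has at least three heavy vertices, one of them, $a\ne b$, satisfies $N_v\setminus\{b\}\ne\{a\}$. In the pattern whose only zero is $\xi_b$, changing $\xi_a$ changes $\Psi_0$ by $x_a\ne0$. Thus $\Psi_0\ne0$ at some pattern with $\xi_b=0$. Given the other bits of that pattern, $\Psi=0$ requires $\xi_b=1$. Therefore $q\pi\le q^2-qc_0(q-p)$.

\emph{No light vertex.} Let $\psi(\theta)=|q+pe(\theta)|$, where $e(\theta)$ is the standard character of $\R/\Z$. By Fourier inversion and H\"older's inequality,
\[
\pi\le\int_0^1\prod_{a\in U}\psi(x_a\theta)\,d\theta\le\int_0^1\psi^{|U|}\le\int_0^1\psi^4=\beta.
\]
Equality requires $|U|=4$ and all $|x_a|$ equal. There are boundedly many coefficient patterns, so we may assume that $x=e_{u_1}-e_{u_2}+e_{u_3}-e_{u_4}$. Then $\Psi=0$ is the balance condition, and outside \eqref{eq:rare} the diameter is at most $2$. Row $u_1$ of $Dx=0$ reads $d(u_1,u_3)=d(u_1,u_2)+d(u_1,u_4)$, so these distances are $2,1,1$. The other rows in $U$ are similar, and $u_1u_2u_3u_4$ is an induced cycle. The rows outside $U$ say that it is balanced.
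\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:cond}]
Take $L$ from Theorem \ref{thm:long} and apply Lemmas \ref{lem:squares} and \ref{lem:short}. Outside an event of probability $O(e^{-cn}\lambda^n)+(\vartheta+\eps)^n$, we have $Z\le1$, and $\det D=0$ holds exactly when $Z=1$. In that case $\ker D$ is spanned by the alternating vector. Since $\PP(Z=1)=\EE Z+O(\EE Z(Z-1))$ and $\EE Z\ge c\lambda^n$, Theorem \ref{thm:main} follows.

If $\lambda>\vartheta$, choose $\eps<\lambda-\vartheta$. The exceptional event then has probability $O(e^{-cn})\PP(\det D=0)$. Alternating vectors are orthogonal to $\one$, and the image of $D$ is $(\ker D)^\perp$. This proves Theorem \ref{thm:cond}.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}

In this section we assume Theorem \ref{thm:lattice}. We use the standard fact that if the columns indexed by $I$ form a basis for the column space of a symmetric matrix $M$, then $M_{II}$ is invertible. Our first lemma excludes circuits of intermediate size.

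\begin{lemma}\label{lem:gap}
Fix $C_0$ and $K>0$. There is $L$ with the following property. For every symmetric $F$ with entries in $\{0,\dots,C_0\}$, with probability at least $1-e^{-Kn}$, the matrix $M=F-A$ has corank at most $n^{2/3}$ and has no circuit of size in $(L,n/4]$, over $\Q$ or over $\F_\ell$ for any prime $\ell>L$.
\end{lemma}

\begin{proof}
If $M$ has corank $k$, then the columns in a column basis determine the complementary $k\times k$ principal block. So corank $k$ has probability at most $2^n\max(p,q)^{\binom k2}$, which proves the first claim.

Let $x_1,\dots,x_k\in\F_\ell$ be nonzero and let the $\xi_i$ be independent Bernoulli$(p)$ variables. With $\psi$ as above, Fourier inversion and H\"older's inequality give
\[
\max_a\PP\Bigl(\sum_i x_i\xi_i=a\Bigr)\le\frac1\ell\sum_{j=0}^{\ell-1}\psi(j/\ell)^k\le\frac1\ell+\frac C{\sqrt k}.
\]
For $k,\ell>L$ this is at most $C/\sqrt L$. The same bound holds over $\Q$, by reduction modulo a large prime.

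Let $U$ be a circuit of size $k\in(L,n/4]$. A circuit over $\F_\ell$ that is dependent over $\Q$ is also a circuit over $\Q$. So in the modular case we may assume that the columns in $U$ are independent over $\Q$. There is $U'\supseteq U$ with $|U'|\le3k$ such that $M_{U'U}$ has the same rank as these columns, over $\Q$ and, in the modular case, over $\F_\ell$.

Fix $U$ and $U'$ in at most $3^n$ ways and expose $M_{U'U}$. In the modular case, $\ell$ divides a known nonzero minor, which leaves at most $n^2$ primes. Given the field, the dependency is determined up to scaling. At least $n/4$ further rows must independently satisfy it. The total probability is at most $3^n(n^2+1)(C/\sqrt L)^{n/4}$, which is small enough for large $L$.
\end{proof}

We next describe a small set of columns that will contain the one we delete. Fix constants $\alpha,C_1>0$. Let $B$ be an invertible symmetric $m\times m$ matrix with entries in $\{0,\dots,C_0\}$, and put $N=|\det B|$. Write $t(u)$ for the order of $u\in\Z^m$ in the group $\Gamma=\Z^m/B\Z^m$.

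\begin{definition}
A vector $u\in\mathcal Q$ is \emph{admissible} for $B$ if one of the following holds.
\begin{enumerate}
\item[(I)] $N$ has a divisor $g\ge n^{\alpha n}$ with $\gcd(g,t(u))\le C_1$.
\item[(II)] $u^TB^{-1}u=0$ and $t(u)\ge(2N)^{1/3}n^{\alpha n}$.
\item[(III)] $N\le n^{n/4}$ and $|B^{-1}u|\le n^2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:adm}
For every $\eps>0$ there is $\delta>0$ such that, for large $n$, any $B$ as above that satisfies \textup{(a)} and \textup{(b)} of Theorem \ref{thm:lattice} has at most $e^{3\eps n}$ admissible vectors.
\end{lemma}

\begin{proof}
Hadamard's inequality gives $N\le n^n$. So at most $2n$ prime powers $\ell^a>1$ with $\ell>\sqrt n$ divide $N$, and $N$ has at most $3n$ distinct prime factors. Let $\mathcal D$ be the set of divisors of $N$ with at most $\rho n$ distinct prime factors. For a small constant $\rho>0$,
\[
|\mathcal D|\le(n^2)^{\sqrt n}\sum_{j\le\rho n}\binom{2n}j\le e^{\eps n}.
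\]
By keeping its largest prime-power factors, we see that every divisor $g$ of $N$ has a divisor $g'\in\mathcal D$ with $g'\ge g^{\rho/4}$. Put $\delta=\alpha\rho/5$.

\emph{Type \textup{(I)}.} Pass from $g$ to $g'$ and put $s=\gcd(g',t(u))\le C_1$. By B\'ezout's identity, $u$ lies in the lattice
\[
\{z\in\Z^m:\ sz\in B\Z^m+g'\Z^m\}.
\]
It contains $B\Z^m$, and its index is at least $|\Gamma/g'\Gamma|/s^m\ge g'/s^m\ge n^{\delta n}$. There are at most $C_1e^{\eps n}$ pairs $(s,g')$, and (a) applies to each.

\emph{Type \textup{(II)}.} For two such vectors, let $\Delta(u,u')$ be the denominator of $u^TB^{-1}u'$. It divides $t(u')$. Take three such vectors $u_0,u_1,u_2$ and put $b_{ij}=u_i^TB^{-1}u_j$. By the Cauchy--Binet formula and Jacobi's formula for the minors of an inverse, all minors of $(b_{ij})$ lie in $N^{-1}\Z$. The diagonal of $(b_{ij})$ is zero. So, up to sign, its minors include each of $b_{01},b_{02},b_{12}$, the product of any two of them, and $2b_{01}b_{02}b_{12}$. For each prime, consider the product of those $b_{ij}$ that have this prime in their denominator. We obtain
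\[
\Delta(u_0,u_1)\,\Delta(u_0,u_2)\,\Delta(u_1,u_2)\ \big|\ 2N.
\]
If some pair of type (II) has $\Delta>(2N)^{1/3}$, fix such a pair $u_0,u_1$. Otherwise fix any $u_0=u_1$ of type (II). In both cases, every $u$ of type (II) satisfies $\Delta(u,u_j)\le(2N)^{1/3}$ for some $j\in\{0,1\}$.

Put $w_j=t(u_j)B^{-1}u_j\in\Z^m$. Then $u\cdot w_j$ is divisible by $g=t(u_j)/\Delta(u,u_j)\ge n^{\alpha n}$. Passing to $g'\in\mathcal D$, we find that $u$ lies in
\[
\{z\in\Z^m:\ z\cdot w_j\equiv0\pmod{g'}\}.
\]
This lattice contains $B\Z^m$, because $Bw_j=t(u_j)u_j$. Its index is $g'\ge n^{\delta n}$, because no prime factor of $t(u_j)$ divides all entries of $w_j$. There are at most $2e^{\eps n}$ such lattices, and (a) applies to each.

Vectors of type (III) are counted by (b). In total there are at most $(C_1+3)e^{2\eps n}$ admissible vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
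Fix a small $\eps>0$. We prove a bound $\vartheta^ne^{C\eps n}$ with $C$ depending only on $p$, which suffices. We shall discard events of total probability $O(e^{-n})$. This is harmless since $\vartheta\ge1/2$.

\emph{Step 1: typical events.} Take $S$ and $s$ from Lemma \ref{lem:S} and put $C_0=2s+2$. The matrix $D+A$ has entries in $\{0,\dots,C_0\}$ and zero diagonal. Its off-diagonal entries equal $2$ outside the rows and columns in $S$. So it belongs to a deterministic family of $e^{O(n)}$ matrices $F$. By a union bound over this family with $K$ large, we may assume that $D$ satisfies the conclusions of Lemma \ref{lem:gap}. This fixes $L$.

The constants $\alpha$ and $C_1$ will be chosen below in terms of the preceding constants, and $\delta$ is then given by Lemma \ref{lem:adm}. By Theorem \ref{thm:lattice} and another union bound, we may assume that every invertible principal submatrix of $D$ of order at least $n-n^{2/3}$ satisfies (a) and (b).

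\emph{Step 2: regular vertices.} For every $a\in S$ and $w\in[n]$, fix a shortest path from $a$ to $w$. For a small constant $\rho>0$, call $v$ \emph{regular} if $v\notin S$ and $v$ is interior to at most $\rho n$ of these paths. All but $s+sC_0/\rho$ vertices are regular.

Deleting a regular vertex $v$ changes no distance between two vertices outside $S$, and it changes at most $\rho n$ other distances. Let $D^{(v)}$ be $D$ without row and column $v$. If $\rho$ is small enough, the graph $G-v$ determines a list of at most
\[
(n+1)^s\sum_{j\le\rho n}\binom{sn}jC_0^{\,j}\le e^{\eps n}
\]
matrices that contains $D^{(v)}$ whenever $v$ is regular.

\emph{Step 3: the arithmetic of a long circuit.} Let $U$ be a circuit with $|U|>L$, so that $|U|>n/4$, and let $x$ be its circuit vector. Extend $U$ minus one element to a column basis, and let $I$ be the union of this basis and $U$. For each $v\in U$, the set $I\setminus\{v\}$ is a column basis. So the principal submatrix $B_v$ on this set is invertible, of order at least $n-n^{2/3}$.

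The matrix $D_{II}$ is symmetric of corank one. As $x$ is primitive, $\adj D_{II}=\omega\, x_Ix_I^T$ for a nonzero integer $\omega$. Let $u_v$ be column $v$ of $D$, restricted to $I\setminus\{v\}$. From $Dx=0$ and $D_{vv}=0$ we get
\begin{equation}\label{eq:adj}
\det B_v=\omega x_v^2,\qquad B_v^{-1}u_v=-\frac{x_{I\setminus\{v\}}}{x_v},\qquad t(u_v)=|x_v|,\qquad u_v^TB_v^{-1}u_v=0.
\end{equation}

Let $U_1$ be the set of regular vertices in $U$. The boundedly many columns in $U\setminus U_1$ are independent, so they have a nonzero maximal minor $\Delta$, bounded in absolute value by a constant $C_1$. (Take $\Delta=1$ if $U_1=U$.) By Cramer's rule, every $\Delta x_w$ is an integer combination of the $x_v$, $v\in U_1$, with bounded coefficients. Therefore
\begin{equation}\label{eq:cramer}
|x|\le Cn\max_{v\in U_1}|x_v|,\qquad \gcd(x_v:v\in U_1)\le C_1.
\end{equation}

Put $\ell_0=L!\,C_0^L$ and $\alpha=1/(200\ell_0)$. For every prime $\ell>\ell_0$, more than $n/4$ entries of $x$ are nonzero modulo $\ell$. Otherwise the support of $x$ modulo $\ell$ would contain a circuit over $\F_\ell$, of size at most $L$ by Lemma \ref{lem:gap}. That circuit is a proper subset of $U$, so it is independent over $\Q$. Then $\ell$ would divide a nonzero minor of $D$ of order at most $L$, which is impossible for $\ell>\ell_0$.

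\emph{Step 4: some $v\in U_1$ has $u_v$ admissible for $B_v$.} Suppose first that $|\omega|<n^{n/20}$, and choose $v\in U_1$ with $|x_v|$ largest. By \eqref{eq:adj} and \eqref{eq:cramer}, $|B_v^{-1}u_v|\le n^2$. If $N=|\det B_v|\le n^{n/4}$, then $u_v$ is of type (III). Otherwise
\[
t(u_v)N^{-1/3}=N^{1/6}|\omega|^{-1/2}\ge n^{n/60},
\]
and $u_v$ is of type (II).

Now suppose that $|\omega|\ge n^{n/20}$. Let $\omega'$ be the largest divisor of $\omega$ with no prime factor at most $\ell_0$. By Step 3, each prime factor of $\omega'$ is coprime to $x_v$ for at least a fifth of all $v\in U_1$. If $\omega'\ge n^{n/40}$, averaging logarithms gives $v\in U_1$ and a divisor $g\ge n^{n/200}$ of $\omega$ that is coprime to $x_v$. If $\omega'<n^{n/40}$, then $\omega$ is divisible by a prime power $g=\ell^a\ge n^{n/(40\ell_0)}$. Choose $v\in U_1$ so that $x_v$ has the least $\ell$-adic valuation. Then $\gcd(g,x_v)\le C_1$ by \eqref{eq:cramer}. In both cases $u_v$ is of type (I).

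\emph{Step 5: counting.} Fix $v$ and condition on $G-v$. There are at most $e^{\eps n}$ choices for $D^{(v)}$ and $e^{o(n)}$ choices for $I$, and these determine $B_v$. Only matrices satisfying (a) and (b) matter, so Lemma \ref{lem:adm} leaves at most $e^{3\eps n}$ choices for $u_v$. The entries of $u_v$ equal to $1$ give the neighbors of $v$ in $I$, and there are $e^{o(n)}$ choices for the remaining neighbors.

Thus the neighborhood of $v$ lies in a list of at most $e^{5\eps n}$ sets determined by $G-v$. Since $v\notin S$, its size is within $\eps n$ of $pn$. Each set of such a size is the neighborhood with conditional probability at most $\vartheta^ne^{C\eps n}$, where $C$ depends only on $p$. Summing over $v$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lattice}}

We begin with standard facts about heights; see \cite[Chapter I]{Sch}. All subspaces in this section are rational. The \emph{height} of $V\subseteq\R^m$ is $h(V)=\log_n\det(V\cap\Z^m)$. The maximal minors of a basis of $V\cap\Z^m$ are coprime integers, and they form a vector of length $n^{h(V)}$. We have
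\[
h(V)\ge0,\qquad h(V^\perp)=h(V),\qquad h(U+V)+h(U\cap V)\le h(U)+h(V).
\]
In particular, adding or intersecting with a coordinate subspace does not increase the height. We write $\pi_V$ for the orthogonal projection onto $V$, and $V^*$ for the lattice dual to $V\cap\Z^m$. For any lattice $\Lambda$ and any subspace $U$ spanned by vectors of $\Lambda$,
\begin{equation}\label{eq:dual}
\det(\Lambda^*\cap U^\perp)=\det(\Lambda\cap U)/\det\Lambda.
\end{equation}

We need two theorems on lattices of rank $r\le n$. The first is the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite[Theorem 1.2]{RS}, which implies the following. If every sublattice of rank $j$ has determinant at least $t^j$, for all $j$, then the number of lattice vectors of length at most $R$ is at most
\begin{equation}\label{eq:RM}
2\exp\bigl(C(R\log n/t)^2\bigr).
\end{equation}
The second is Banaszczyk's transference theorem \cite{Ban}. If all nonzero vectors of $\Lambda^*$ have length at least $t$, then $\Lambda$ has $r$ independent vectors of length at most $r/t$. It therefore has a basis of vectors of length at most $r^2/t$.

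Next we recall the canonical filtration of a lattice \cite{Gr}, in the form we need. For $\kappa>0$, the function $\phi_\kappa(U)=\kappa\dim U-h(U)$ is supermodular. So among the subspaces of $V$ it has a largest maximizer, which we denote by $V[\kappa]$. Supermodularity shows that $V\subseteq V'$ implies $V[\kappa]\subseteq V'[\kappa]$. Comparison with $V$ gives
\begin{equation}\label{eq:trunc}
h(V[\kappa])\le h(V),\qquad \dim V-\dim V[\kappa]\le h(V)/\kappa.
\end{equation}
Moreover $Y=V[\kappa]$ is \emph{$\kappa$-dense}, by which we mean that $h(Y)-h(U)\le\kappa\dim(Y/U)$ for all $U\subseteq Y$. If $Y$ is $\kappa$-dense, then \eqref{eq:dual} shows that \eqref{eq:RM} applies to $Y^*$ with $t=n^{-\kappa}$. By transference, $Y\cap\Z^m$ has a basis of vectors of length at most $n^{\kappa+2}$.

Put $H=n/(\log n)^{2/3}$. The following lemma allows a union bound over all subspaces of height at most $H$; compare \cite[Theorem 4.1]{O1}.

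\begin{lemma}\label{lem:cover}
There is a family $\mathcal C$ of $e^{o(n^2)}$ subspaces of $\R^m$, each of height at most $n$, with the following property. For every $V$ with $h(V)\le H$ there are $V_0\in\mathcal C$ and a subspace $E$ such that
\[
V\cap E\subseteq V_0,\qquad \dim V_0\le\dim V+10H,\qquad \dim E\ge m-20H,\qquad h(E)\le H.
\]
\end{lemma}

\begin{proof}
Put $\kappa=1/10$. For $J\subseteq[m]$, let $N_J=V^\perp\cap\R^J$, so that $h(N_J)\le H$. Take a maximal $J$ such that $\phi_\kappa\le0$ on all subspaces of $N_J$. Then $\dim N_J\le10H$, and hence $|J|\le\dim V+10H$.

For each $i\notin J$ there is $Y_i\subseteq N_{J\cup\{i\}}$ with $\phi_\kappa(Y_i)>0$. The space $Y_i'=Y_i\cap\R^J$ is a hyperplane in $Y_i$, and
\begin{equation}\label{eq:Yi}
h(Y_i)-h(U)<\kappa\dim(Y_i/U)\qquad\text{for all }U\subseteq Y_i'.
\end{equation}
Let $Y=N_J[2\kappa]$. We claim that $Y_i'\subseteq Y$. If $Y_i'\cap Y$ had codimension $j\ge1$ in $Y_i'$, then $h(Y_i')\le h(Y_i)$ and \eqref{eq:Yi} would give
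\[
h(Y+Y_i')-h(Y)\le h(Y_i')-h(Y_i'\cap Y)<\kappa(j+1)\le2\kappa j,
\]
contradicting the choice of $Y$. So $Y_i\cap Y=Y_i'$, and $h(Y+Y_i)-h(Y)<\kappa$ by \eqref{eq:Yi}.

Put $P=Y^\perp$. By \eqref{eq:dual}, $(Y+Y_i)^\perp=P\cap y_i^\perp$ for some $y_i\in P^*$ with $|y_i|\le n^\kappa$. Define
\[
E=P[\kappa],\qquad V_0=E\cap\bigcap_{i\notin J}y_i^\perp.
\]
The bounds on $E$ follow from \eqref{eq:trunc}. Since $Y$ and all $Y_i$ lie in $V^\perp$, we have $V\cap E\subseteq V_0$. The $Y_i$ span a space of dimension at least $m-|J|$, so $\dim V_0\le|J|$. Also $V_0$ is cut out of $E$ by the vectors $\pi_Ey_i\in E^*$, of length at most $n^\kappa$. By \eqref{eq:dual}, $h(V_0)\le H+\kappa n\le n$.

It remains to count. The space $Y$ is $2\kappa$-dense and has dimension at most $10H$. The Gram matrix of a short basis of $Y\cap\Z^m$ therefore has $n^{O(H^2)}=e^{o(n^2)}$ possible values. Given this matrix, each of the $m$ coordinate functionals is a vector of length at most $1$ in a known dual lattice. By \eqref{eq:RM} it has $e^{o(n)}$ possible values. Hence there are $e^{o(n^2)}$ possible $Y$. Finally, $Y$ determines $E$, and each $\pi_Ey_i$ has $e^{o(n)}$ possible values, again by \eqref{eq:RM}.
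\end{proof}

We now show that a random equation raises the height by about $1/2$.

\begin{definition}
A subspace $U$ is \emph{$\sigma$-spread} over $T\subseteq[m]$ if $\sum_{i\in T}|\pi_Ue_i|^2\ge\sigma n$ and the restriction of $U\cap\Z^m$ to the coordinates in $T$ has rank at least $\sigma n$ modulo every prime. Both conditions pass to larger subspaces.
\end{definition}

\begin{lemma}\label{lem:step}
Fix $\kappa,\sigma>0$, and let $U$ be $\kappa$-dense and $\sigma$-spread over $T$. Let $f=a/Q-\xi$, where $a\in\Z^m$ and the nonzero integer $Q$ are deterministic and of size at most $n^{2n}$. The vector $\xi$ vanishes outside $T$ and has independent Bernoulli$(p)$ entries on $T$. With probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:step}
\pi_Uf\ne0\qquad\text{and}\qquad h(U\cap f^\perp)\ge h(U)+\frac12-\frac C{\log n}.
\end{equation}
\end{lemma}

\begin{proof}
The length $|\pi_Uf|$ is a convex $1$-Lipschitz function of $\xi$, and $\EE|\pi_Uf|^2\ge pq\sigma n$. By Talagrand's inequality \cite{Ta}, such a function has subgaussian tails of bounded width about its median. So $|\pi_Uf|\ge c\sqrt n$ with probability at least $1-e^{-cn}$.

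Suppose that $\pi_Uf\neq0$, and write $\{f\cdot z:z\in U\cap\Z^m\}=(t/s)\Z$ with coprime positive integers $s,t$. Then $(s/t)\pi_Uf$ is a primitive vector of $U^*$. By \eqref{eq:dual}, it suffices to show that $t=1$ with probability at least $1-e^{-cn}$.

For a fixed prime $\ell$, the condition $\ell\mid t$ confines $\xi$ to an affine subspace of $\F_\ell^T$ of codimension at least $\sigma n$. Its probability is at most $\max(p,q)^{\sigma n}$. Only $n^{O(1)}$ primes can occur. Indeed, fix a basis of $U\cap\Z^m$ of vectors of length at most $n^{\kappa+2}$. As $z$ runs over this basis and $\xi$ varies, $Qf\cdot z$ takes $n^{O(1)}$ integer values of size $n^{O(n)}$, and $\ell$ must divide a nonzero one.
\end{proof}

The next lemma says that $B^{-1}$ sends every suitable subspace of small height to one of nearly maximal height.

\begin{lemma}\label{lem:key}
Fix $0<\delta\le1/10$ and $0<\eta\le\delta/20$, and put $k=\lceil\eta n\rceil$. With probability at least $1-e^{-cn^2}$, either $B$ is singular or
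\[
h(B^{-1}V)\ge(1-\delta)n/2\qquad\text{for all $V$ with $\dim V=k$ and $h(V)\le H$.}
\]
\end{lemma}

\begin{proof}
Put $\kappa=1/\eta$, $\gamma=\delta\eta/100$ and $\sigma=\gamma\eta/6$.

\emph{The exceptional event.} Fix $V_0\in\mathcal C$ and $T\subseteq[m]$ with $|T|\le2\gamma n$. The space $(V_0+\R^T)^\perp$ has height at most $n$; let $r$ be its dimension. Choose a nonzero maximal minor $Q$ of a lattice basis of this space, on a set $R$ of coordinates. Then $R\cap T=\emptyset$. By Cramer's rule, the space has a basis of integer vectors $a_i$, $i\in R$, with entries at most $n^n$ in absolute value and with $a_i|_R=Qe_i$.

Put $f_i=Ba_i/Q$, and condition on all entries of $B$ outside $(R\times T)\cup(T\times R)$. The vector $f_i$ is column $i$ of $B$ plus a combination of columns outside $R\cup T$, and those columns are now fixed. So the $f_i$ are independent and have the form required in Lemma \ref{lem:step}.

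Enumerate them as $f_1,\dots,f_r$, and put $K_j=\{f_1,\dots,f_j\}^\perp$ and $U_j=K_j[\kappa]$. Call step $j+1$ \emph{bad} if $U_j$ is $\sigma$-spread over $T$ and \eqref{eq:step} fails for $U_j$ and $f_{j+1}$. Given the past, each step is bad with probability at most $e^{-cn}$. So at least $\gamma n$ steps are bad with probability at most $2^ne^{-c\gamma n^2}$. There are only $e^{o(n^2)}$ pairs $(V_0,T)$. Outside an event of probability $e^{-cn^2}$, we may therefore assume that every pair has fewer than $\gamma n$ bad steps.

\emph{Choosing the pair.} Suppose that $B$ is invertible and that $V$ violates the conclusion. Take $V_0$ and $E$ from Lemma \ref{lem:cover}, and put $W=B^{-1}(V\cap E)$. Then $BW\subseteq V_0$ and $\dim W\ge k-o(n)$.

Since $\|B\|=O(n)$, the graph $\{(z,Bz):z\in B^{-1}V\}\subseteq\R^{2m}$ has height at most $h(B^{-1}V)+2k$. Intersecting it with $\R^m\oplus E$ raises the height by at most $H$ and gives the graph over $W$. Projection onto the first factor maps the integer points of that graph onto $W\cap\Z^m$ and does not increase volumes. Hence
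\begin{equation}\label{eq:upper}
h(W)\le\Bigl(\frac12-\frac{2\delta}5\Bigr)n+o(n).
\end{equation}

By \eqref{eq:trunc}, the space $W'=W[\kappa]$ has dimension at least $\eta n/3$ and height at most $n/2$. For every prime, some maximal minor of a basis of $W'\cap\Z^m$ is nonzero modulo that prime. A single nonzero minor serves for all but $n^2$ primes, so $n^2+1$ sets of $\dim W'$ coordinates serve for all primes. Also $\sum_i|\pi_{W'}e_i|^2=\dim W'$. Form $T$ by keeping each coordinate independently with probability $\gamma$. By Hoeffding's inequality and a union bound, there is an outcome with $|T|\le2\gamma n$ over which $W'$ is $\sigma$-spread.

Consider the process for this pair $(V_0,T)$. We have $W\subseteq K_j$ for all $j$. So $W'\subseteq U_j$, and every $U_j$ is $\sigma$-spread over $T$.

\emph{The contradiction.} Let $\Phi_j$ be the maximum of $\phi_{3\kappa}$ over the subspaces of $K_j$. This sequence is nonincreasing, and $\Phi_0=3\kappa m$. Suppose that step $j+1$ is not bad, and let $U'\subseteq K_{j+1}$ attain $\Phi_{j+1}$. By supermodularity,
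\[
\Phi_j-\Phi_{j+1}\ge\phi_{3\kappa}(U'+U_j)-\phi_{3\kappa}(U')\ge\phi_{3\kappa}(U_j)-\phi_{3\kappa}(U_j\cap U').
\]
The space $U_j\cap U'$ lies in the hyperplane $U_j\cap f_{j+1}^\perp$ of $U_j$. If the two are equal, \eqref{eq:step} shows that the right side is at least $3\kappa+\frac12-o(1)$. Otherwise the codimension is at least $2$. Since $U_j$ is $\kappa$-dense, the right side is then at least $4\kappa\ge3\kappa+\frac12$.

There are at least $r-\gamma n\ge m-k-3\gamma n-o(n)$ steps that are not bad. Therefore
\[
3\kappa\dim W-h(W)\le\Phi_r\le3\kappa m-(m-k-3\gamma n)\Bigl(3\kappa+\frac12\Bigr)+o(n).
\]
It follows that
\[
h(W)\ge\frac{m-k}2-11\kappa\gamma n-o(n)\ge\Bigl(\frac12-\frac\delta7\Bigr)n-o(n),
\]
which contradicts \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
We may assume that $\delta\le1/10$. Choose $\eta\le\delta/20$ with $(C_0+1)^{2\eta}\le e^\eps$. Let $B$ be invertible and satisfy the conclusion of Lemma \ref{lem:key}, and suppose that (a) or (b) fails. In case (a), give $\Lambda$ the usual norm. In case (b), let $\Lambda=\Z^m$ with the norm
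\[
\|u\|^2=|u|^2+n^{-4}|B^{-1}u|^2.
\]
In either case, more than $e^{\eps n}$ points of $\Lambda\cap\mathcal Q$ have norm $O(\sqrt n)$.

Put $t=\log^2n$, and let $\Lambda_0\subseteq\Lambda$ be a primitive sublattice minimizing $\det\Lambda_0/t^{\rank\Lambda_0}$, with determinants taken in the chosen norm. Then $\det\Lambda_0\le t^n\le n^H$. By minimality, \eqref{eq:RM} applies to the orthogonal quotient $\Lambda/\Lambda_0$ with this $t$. So our points lie in $e^{o(n)}$ cosets of $\Lambda_0$. Each coset has at most $(C_0+1)^{\rank\Lambda_0}$ points in $\mathcal Q$, and hence $\rank\Lambda_0\ge k$.

Each coordinate is an integer-valued functional of norm at most $1$ on $\Lambda_0$. By \eqref{eq:dual}, intersecting $\Lambda_0$ with a coordinate hyperplane does not increase its determinant. We may thus pass to a sublattice $\Lambda_1$ of rank exactly $k$ and determinant at most $n^H$. Its span $V$ has $h(V)\le H$. Put $W=B^{-1}V$.

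In case (a), the lattice $\Lambda^*\cap V^\perp$ has determinant at most $n^{H-\delta n}$, by \eqref{eq:dual}. Since $B$ is symmetric and $B\Z^m\subseteq\Lambda$, the matrix $B$ maps it onto a full-rank sublattice of $W^\perp\cap\Z^m$. It multiplies the volume by at most $\det(\mathrm{Id}+B^2)^{1/2}\le(1+C_0^2n)^{n/2}$. So
\[
h(W)=h(W^\perp)\le n/2-\delta n+o(n).
\]

In case (b), the lattice $B^{-1}\Lambda_1$ has Euclidean determinant at most $n^{2k+H}$. Its integer points form a sublattice of index at most $|\det B|$. So
\[
h(W)\le n/4+2k+o(n).
\]
Both bounds contradict $h(W)\ge(1-\delta)n/2$.
\end{proof}

\end{document}
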